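# A short convergence proof for a regularized Levenberg–Marquardt method

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of Jin's theorem on the Levenberg–Marquardt method with geometrically decreasing regularization parameters, stopped by the discrepancy principle with any $\tau>1$. The hypotheses are those of that theorem: the derivative is properly scaled and satisfies $F'(x)=Q(x,z)F'(z)$ with $\|I-Q(x,z)\|\le K_0\|x-z\|$, and the initial error is small. One induction yields an error bound valid for every such initial guess. Convergence for initial errors orthogonal to the null space of the derivative, and the order optimal rates for Hölder source conditions with $0<\nu\le 1/2$, follow by choosing a parameter in this bound. The source element need not be small, and the constant in the rate does not depend on $\nu$.

**Mathematics Subject Classification (2020)** 65J15 · 65J20 · 47J06

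## 1 Introduction

Let $X$ and $Y$ be Hilbert spaces and let $F:D(F)\subset X\to Y$ be Fréchet differentiable. We are concerned with an ill-posed equation

$$F(x)=y \tag{1.1}$$

which has a solution $x^\dagger\in D(F)$. The task is to approximate $x^\dagger$ from data $y^\delta$ with

$$\|y^\delta-y\|\le\delta, \tag{1.2}$$

where the noise level $\delta>0$ is known.

The Levenberg–Marquardt method applies Tikhonov regularization, with a parameter $\alpha_k$, to the $k$th Newton equation. Hanke [4] proved that it is a regularization method when $\alpha_k$ is chosen adaptively, and later established its order optimality [5]. For the a priori choice $\alpha_k=\alpha_0r^k$, Kaltenbacher, Neubauer and Scherzer [11] obtained almost optimal rates with an a priori stopping rule.

Jin [9, Theorem 1] combined this choice with the discrepancy principle. Under the conditions recalled in Sect. 2 he proved termination after $O(1+|\log\delta|)$ steps and convergence as $\delta\to0$. He also proved the optimal rate under the source condition

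$$x_0-x^\dagger=\big(F'(x^\dagger)^*F'(x^\dagger)\big)^\nu\omega,\qquad 0<\nu\le 1/2, \tag{1.3}$$

provided that $\omega$ is small. His proof works with three nonlinear iterations: the noisy one, the noise-free one, and a noise-free one with a perturbed initial guess. It compares them by stability estimates, uses a density argument for convergence, and uses the monotonicity of the residual for the rates.

Hochbruck and Hönig [8] obtained optimal rates under a source condition for more general parameter sequences. The closest later work known to us is Jin's analysis [10] of a whole class of Newton type methods. There the rates are derived directly for the noisy iterates, by estimating convolution sums and interpolating, again for small $\omega$. Convergence without a source condition still requires a separate argument, based on the noise-free iteration and stability estimates. Clason and Nhu [2] also pass through the noise-free iteration in their extension of [9] to non-smooth operators.

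In this paper we prove the whole of [9, Theorem 1] by one induction on the noisy iterates. We need no second nonlinear iteration, no resolvent perturbation formulas, no auxiliary stopping index and no monotonicity of the residual. Source conditions do not enter the induction at all. Instead we measure the initial error in a family of weak norms $|\cdot|_t$. The nonlinearity enters quadratically in these norms, and a summation inequality, (3.5) below, bounds its accumulated effect by $K_0\|x_0-x^\dagger\|$ times the size of the linear term. This also removes the smallness assumption on $\omega$. Unlike [8, 10], we treat only geometric parameter sequences.

Several ingredients are known. The norm $|\cdot|_t$ is equivalent to the $K$-functional of real interpolation; for $K$-functionals and the related distance functions in linear regularization theory see [1, 3]. The recursion in Lemma 2 is a version of [9, (4.4)], which we derive from the linearized residual used in [4]. The bounds on the propagated noise are the classical ones for iterated Tikhonov regularization [6], and our last step is a variant of the interpolation argument in [7, 10]. What we add is the summation inequality as a means of controlling the nonlinearity, and the single induction that it makes possible. The proof uses none of the cited results.

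Section 2 states the theorem. Section 3 contains the elementary estimates, Sect. 4 the induction, and Sect. 5 the remaining steps of the proof.

## 2 Main results

Starting from $x_0^\delta=x_0$, the method computes

$$x_{k+1}^\delta=x_k^\delta-\big(\alpha_kI+F'(x_k^\delta)^*F'(x_k^\delta)\big)^{-1}F'(x_k^\delta)^*\big(F(x_k^\delta)-y^\delta\big) \tag{2.1}$$

with

$$\alpha_k=\alpha_0r^k,\qquad \alpha_0>0,\quad 0<r<1. \tag{2.2}$$

For a fixed $\tau>1$, it stops at the index $k_\delta$ determined by

$$\|F(x_{k_\delta}^\delta)-y^\delta\|\le\tau\delta<\|F(x_k^\delta)-y^\delta\|,\qquad 0\le k<k_\delta. \tag{2.3}$$

The conditions on $F$ are those of [9]. For some $\rho>0$,

$$B_\rho(x^\dagger):=\{x\in X:\|x-x^\dagger\|<\rho\}\subset D(F). \tag{2.4}$$

There is $K_0\ge0$ such that, for all $x,z\in B_\rho(x^\dagger)$, some bounded linear operator $Q(x,z)$ on $Y$ satisfies

$$F'(x)=Q(x,z)F'(z),\qquad \|I-Q(x,z)\|\le K_0\|x-z\|. \tag{2.5}$$

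Finally, the problem is scaled so that

$$\|F'(x^\dagger)\|\le\alpha_0^{1/2}. \tag{2.6}$$

We write

$$c_0:=\frac1{\sqrt r},\qquad c_1:=\frac1{1-\sqrt r},\qquad T:=F'(x^\dagger),\qquad S:=(T^*T)^{1/2}.$$

For $t>0$ we define a norm on $X$ by

$$|v|_t:=\|m_t(S)v\|,\qquad m_t(\sigma):=\frac{t}{\max\{t,\sigma\}},\quad \sigma\ge0.$$

**Theorem 1** *Assume (1.2), (2.2) and (2.4)–(2.6), and let $\tau>1$ and $\gamma_0>c_0/(\tau-1)$. There are positive constants $\eta_0$ and $C$, depending only on $\tau$ and $r$, with the following property. If*

$$(2+c_1\gamma_0)\|x_0-x^\dagger\|<\rho\qquad\text{and}\qquad K_0\|x_0-x^\dagger\|\le\eta_0,$$

*then the method (2.1)–(2.3) is well-defined, $k_\delta=O(1+|\log\delta|)$, and*

$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\Big(|x_0-x^\dagger|_t+\frac\delta t\Big)\qquad\text{for all }t>0. \tag{2.7}$$

*In particular:*

(i) *if $x_0-x^\dagger\in\mathcal N(T)^\perp$, then $x_{k_\delta}^\delta\to x^\dagger$ as $\delta\to0$;*

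(ii) *if $x_0-x^\dagger=(T^*T)^\nu\omega$ with $0<\nu\le1/2$ and $\omega\in X$, then*

$$\|x_{k_\delta}^\delta-x^\dagger\|\le 2C\,\|\omega\|^{1/(1+2\nu)}\delta^{2\nu/(1+2\nu)}. \tag{2.8}$$

This contains [9, Theorem 1], with the same condition on $\rho$ and the same range of $\tau$. In that theorem, (2.8) requires in addition that $K_0\|\omega\|$ be small, and its constant may depend on $\nu$.

Throughout the proof we use the notation

$$e_k:=x_k^\delta-x^\dagger,\qquad d_k:=F(x_k^\delta)-y^\delta,\qquad \xi:=y^\delta-y,$$

$$R_k:=\alpha_k(\alpha_kI+T^*T)^{-1},\qquad t_k:=c_0\alpha_k^{1/2}.$$

Thus $t_k=c_0t_{k+1}$ and $\alpha_k=t_{k+1}^2=rt_k^2$. The argument has three steps.

- Each step of (2.1) is a step of iterated Tikhonov regularization for $T$, with an additional data error $b_k$ (Sect. 3).
- Before termination, $\|b_k\|$ is at most a multiple of $K_0t_k|e_0|_{t_k}^2$, and these errors can be summed (Sect. 4).
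- At termination, $\|Te_{k_\delta}\|$ is at most a multiple of $\delta$. This turns a bound in $|\cdot|_t$ into (2.7) (Sect. 5).

## 3 Preliminary estimates

Since $\|Tv\|=\|Sv\|$ for all $v\in X$, the spectral theorem gives

$$\|f(S)T^*\|=\|Tf(S)\|\le\sup_{\sigma\ge0}\sigma|f(\sigma)| \tag{3.1}$$

for every continuous real function $f$.

**Lemma 1** *Let $v\in X$, $w\in Y$, $t>0$ and $k\ge0$. As functions of $t$, $|v|_t$ is nondecreasing and $|v|_t/t$ is nonincreasing. Moreover,*

$$|v|_t\le\|v\|\le|v|_t+\|Tv\|/t, \tag{3.2}$$

$$|T^*w|_t\le t\|w\|,\qquad |R_kv|_t\le|v|_t, \tag{3.3}$$

$$\max\{\|R_kv\|,\ \|TR_kv\|/t_{k+1}\}\le|v|_{t_{k+1}}, \tag{3.4}$$

$$\sum_{j=0}^k\frac{|v|_{t_j}^2}{t_j}\le2c_1\|v\|\,\frac{|v|_{t_k}}{t_k}. \tag{3.5}$$

*Proof* Both monotonicity statements hold for $m_t(\sigma)$ at each $\sigma$, and hence for $|v|_t$. Inequality (3.2) follows from $0\le m_t\le1$ and $1-m_t(\sigma)\le\sigma/t$. For (3.3), use (3.1) with $\sigma m_t(\sigma)\le t$, and note that $R_k$ is a contraction commuting with $S$.

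With $t=t_{k+1}$ we have $R_k=f(S)$, where $f(\sigma)=t^2/(t^2+\sigma^2)\le m_t(\sigma)^2$. Hence $f(\sigma)\le m_t(\sigma)$ and $\sigma f(\sigma)\le t\,m_t(\sigma)$, which gives (3.4).

To prove (3.5), fix $\sigma\ge0$. The number $m_{t_j}(\sigma)^2/t_j$ equals $1/t_j$ if $t_j>\sigma$, and $t_j/\sigma^2$ otherwise. This divides the terms with $0\le j\le k$ into two groups. Each group, if nonempty, is a geometric progression whose terms decrease by the factor $\sqrt r$ from a largest term of size at most $1/\max\{t_k,\sigma\}$. Therefore

$$\sum_{j=0}^k\frac{m_{t_j}(\sigma)^2}{t_j}\le\frac{2c_1}{\max\{t_k,\sigma\}}=\frac{2c_1}{t_k}\,m_{t_k}(\sigma).$$

So the left side of (3.5) is at most $2c_1t_k^{-1}(m_{t_k}(S)v,v)$, and the Cauchy–Schwarz inequality completes the proof. □

Next we use the condition on $F$. Let $x=x^\dagger+e\in B_\rho(x^\dagger)$. By (2.5), the derivative of $s\mapsto F(x^\dagger+se)-sTe$ on $[0,1]$ has norm at most $sK_0\|e\|\|Te\|$. Hence

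$$\|F(x)-y-Te\|\le\tfrac12K_0\|e\|\|Te\|. \tag{3.6}$$

**Lemma 2** *If $x_k^\delta\in B_\rho(x^\dagger)$, then there is $b_k\in Y$ such that*

$$e_{k+1}=R_k\big(e_k+\alpha_k^{-1}T^*(\xi+b_k)\big) \tag{3.7}$$

*and*

$$\|b_k\|\le K_0\|e_k\|\big(2\|d_k\|+\tfrac12\|Te_k\|\big). \tag{3.8}$$

*Proof* Put $T_k:=F'(x_k^\delta)$, $h:=e_{k+1}-e_k$ and $p:=d_k+T_kh$. Then (2.1) reads $\alpha_kh=-T_k^*p$. Thus $(p,T_kh)=-\alpha_k\|h\|^2\le0$, and so

$$\|p\|^2+\|T_kh\|^2\le\|p-T_kh\|^2=\|d_k\|^2.$$

Let $Q:=Q(x_k^\delta,x^\dagger)$, so that $T_k^*=T^*Q^*$, and define $b_k:=Te_{k+1}-\xi-Q^*p$. Then

$$\alpha_k(e_{k+1}-e_k)=-T^*Q^*p=T^*(\xi+b_k-Te_{k+1}),$$

which is (3.7). Since $Th=Q(x^\dagger,x_k^\delta)T_kh$, we can write

$$b_k=(I-Q^*)p+\big(Q(x^\dagger,x_k^\delta)-I\big)T_kh-\big(F(x_k^\delta)-y-Te_k\big).$$

Now (3.8) follows from (2.5) and (3.6). □

As long as (3.7) holds, we split the error as $e_k=u_k+v_k$, where

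$$\begin{aligned}u_0&=e_0,& u_{k+1}&=R_k(u_k+\alpha_k^{-1}T^*b_k),\\ v_0&=0,& v_{k+1}&=R_k(v_k+\alpha_k^{-1}T^*\xi).\end{aligned}$$

The effect of the nonlinearity will be recorded by the single number

$$Z_k:=\sum_{j=0}^{k-1}\frac{\|b_j\|}{\alpha_j},\qquad Z_0:=0.$$

**Lemma 3** *Let $k\ge0$, and suppose that $x_j^\delta\in B_\rho(x^\dagger)$ for $0\le j<k$. Then*

$$|u_k|_t\le|e_0|_t+tZ_k\qquad\text{for all }t>0, \tag{3.9}$$

$$\max\{\|u_k\|,\ \|Tu_k\|/t_k\}\le|e_0|_{t_k}+t_kZ_k, \tag{3.10}$$

$$\|v_k\|\le\frac{c_1\delta}{2t_k},\qquad\|Tv_k\|\le\delta,\qquad\|Tv_k-\xi\|\le\delta. \tag{3.11}$$

*Proof* By (2.6) we have $\|T\|\le t_0$, so $|e_0|_{t_0}=\|e_0\|$ and all assertions hold for $k=0$. Let $k\ge1$. Repeated use of (3.3) shows that $u_k=R_{k-1}\tilde u$, where $\tilde u:=u_{k-1}+\alpha_{k-1}^{-1}T^*b_{k-1}$ satisfies $|\tilde u|_t\le|e_0|_t+tZ_k$ for all $t>0$. Then (3.3) gives (3.9), and (3.4) gives (3.10).

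By (3.1), $\|\alpha_j^{-1}R_jT^*\|\le1/(2t_{j+1})$. Hence $\|v_k\|\le\sum_{j=1}^k\delta/(2t_j)\le c_1\delta/(2t_k)$. Finally, the recursion for $v_j$ gives

$$\xi-Tv_{j+1}=\alpha_j(\alpha_jI+TT^*)^{-1}(\xi-Tv_j).$$

So $\xi-Tv_k=P\xi$, where $P$ is a function of $TT^*$ with $0\le P\le I$. Both $P$ and $I-P$ are contractions, which proves the last two bounds in (3.11). □

## 4 Justification of the method

We set $\varphi_k:=|e_0|_{t_k}$. By Lemma 1,

$$\varphi_k\le\|e_0\|=\varphi_0,\qquad\varphi_{k+1}\le\varphi_k\le c_0\varphi_{k+1}. \tag{4.1}$$

The constants that we need depend only on $\tau$ and $r$:

$$\gamma:=\frac2{\tau-1},\qquad M:=2+\frac{c_0c_1}{\tau-1},\qquad L:=3c_0M(2+\gamma),$$

$$\eta_0:=\min\Big\{\frac1{4M},\ \frac{\tau-1}{4M},\ \frac r{4c_1L}\Big\}.$$

Under the hypotheses of Theorem 1 with this $\eta_0$, we have

$$M\|e_0\|<\rho,\qquad\varepsilon:=\tfrac12K_0M\|e_0\|\le\tfrac18\min\{1,\tau-1\}. \tag{4.2}$$

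**Proposition 1** *Let the hypotheses of Theorem 1 hold with the above $\eta_0$. Then the method is well-defined and $k_\delta=O(1+|\log\delta|)$. For $0\le k\le k_\delta$ we have $x_k^\delta\in B_\rho(x^\dagger)$ and*

$$t_kZ_k\le\tfrac12\varphi_k,\qquad\|e_k\|\le M\min\{\|e_0\|,c_0\varphi_k\}. \tag{4.3}$$

*For $0\le k<k_\delta$ we also have*

$$\delta\le\gamma t_k\varphi_k,\qquad\|b_k\|\le LK_0t_k\varphi_k^2. \tag{4.4}$$

*Proof* Let $k\ge0$, and suppose that for every $j<k$ the iterate $x_j^\delta$ lies in $B_\rho(x^\dagger)$ and (4.4) holds with index $j$. Then $x_k^\delta$ is defined and Lemma 3 applies. We show that (4.3) holds, and that (4.4) holds if $\|d_k\|>\tau\delta$.

From (4.4), $\alpha_j=rt_j^2$ and (3.5) we obtain

$$Z_k\le\frac{LK_0}r\sum_{j=0}^{k}\frac{\varphi_j^2}{t_j}\le\frac{2c_1L}{r}K_0\|e_0\|\,\frac{\varphi_k}{t_k}\le\frac{\varphi_k}{2t_k}.$$

This is the first bound in (4.3). By (3.10), it implies

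$$\|u_k\|\le\tfrac32\varphi_k,\qquad\|Tu_k\|\le\tfrac32t_k\varphi_k.$$

The second bound in (4.3) is clear for $k=0$. For $k\ge1$ it follows from (4.1), because (3.11) and $\delta\le\gamma t_{k-1}\varphi_{k-1}$ give

$$\|e_k\|\le\tfrac32\varphi_k+\tfrac12c_0c_1\gamma\,\varphi_{k-1}\le M\varphi_{k-1}.$$

In particular $x_k^\delta\in B_\rho(x^\dagger)$ by (4.2), and (3.6) yields

$$\|F(x_k^\delta)-y-Te_k\|\le\varepsilon\|Te_k\|. \tag{4.5}$$

Put $N:=\frac32t_k\varphi_k+\delta$. Since

$$d_k=Tu_k+(Tv_k-\xi)+\big(F(x_k^\delta)-y-Te_k\big),$$

we conclude from (3.11) and (4.5) that

$$\|Te_k\|\le N,\qquad\|d_k\|\le(1+\varepsilon)N.$$

Now suppose that $\|d_k\|>\tau\delta$. Then, by (4.2),

$$\tfrac78(\tau-1)\delta\le(\tau-1-\varepsilon)\delta<\tfrac32(1+\varepsilon)t_k\varphi_k\le\tfrac{27}{16}t_k\varphi_k.$$

Thus $\delta\le\gamma t_k\varphi_k$, and consequently $N\le(2+\gamma)t_k\varphi_k$. Inserting these bounds and (4.3) into (3.8) gives

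$$\|b_k\|\le K_0\cdot c_0M\varphi_k\cdot3N\le LK_0t_k\varphi_k^2.$$

This proves (4.4), so the induction continues until $\|d_k\|\le\tau\delta$.

At every step before that, (4.4) and (4.1) give

$$\delta\le\gamma t_0\|e_0\|\,r^{k/2}.$$

Hence $k_\delta$ is finite, and either $k_\delta=0$ or

$$k_\delta\le1+\frac2{|\log r|}\log\frac{\gamma t_0\|e_0\|}{\delta}.$$

In both cases $k_\delta=O(1+|\log\delta|)$. □

## 5 Proof of Theorem 1

In view of Proposition 1, it remains to prove (2.7) and to deduce (i) and (ii). Write $n:=k_\delta$. By (1.2), (2.3) and (4.5), we have $(1-\varepsilon)\|Te_n\|\le(\tau+1)\delta$. Together with (3.11) this gives

$$\|Tu_n\|\le\|Te_n\|+\delta\le(2\tau+3)\delta. \tag{5.1}$$

If $t\ge t_n$, then (4.3) and the monotonicity of $|e_0|_t$ give

$$\|e_n\|\le c_0M\varphi_n\le c_0M|e_0|_t.$$

If $t<t_n$, then (4.3) and the monotonicity of $|e_0|_t/t$ give $tZ_n\le t\varphi_n/(2t_n)\le\frac12|e_0|_t$. By (3.2), (3.9), (3.11) and (5.1),

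$$\|e_n\|\le|u_n|_t+\frac{\|Tu_n\|}t+\|v_n\|\le\frac32|e_0|_t+\Big(2\tau+3+\frac{c_1}2\Big)\frac\delta t.$$

Therefore (2.7) holds with $C:=\max\{c_0M,\ 2\tau+3+c_1/2\}$.

To prove (i), note that $0\le m_t\le1$ and that $m_t(\sigma)\to0$ as $t\to0$ for each $\sigma>0$. If $e_0$ is orthogonal to $\mathcal N(T)=\mathcal N(S)$, its spectral measure with respect to $S$ has no mass at $0$. Hence $|e_0|_t\to0$ by dominated convergence. Taking $t=\sqrt\delta$ in (2.7) gives $x_{k_\delta}^\delta\to x^\dagger$.

To prove (ii), let $e_0=S^{2\nu}\omega$. If $\omega=0$, then $k_\delta=0$ and the error vanishes. Otherwise, since $2\nu\le1$, we have $\sigma^{2\nu}m_t(\sigma)\le t^{2\nu}$ for all $\sigma\ge0$, and so $|e_0|_t\le t^{2\nu}\|\omega\|$. Taking $t=(\delta/\|\omega\|)^{1/(1+2\nu)}$ in (2.7) gives (2.8). □

*Remark 1* Under the hypotheses of Theorem 1, the bound (2.7) also covers other smoothness assumptions. Let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, with $\psi(\sigma)/\sigma$ nonincreasing on $(0,\infty)$. Then $\psi(\sigma)m_t(\sigma)\le\psi(t)$, so $e_0=\psi(S)\omega$ implies

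$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf_{t>0}\big(\psi(t)\|\omega\|+\delta/t\big).$$

Without any source condition, (3.2) and (3.3) give $|e_0|_t\le\|e_0-T^*w\|+t\|w\|$ for all $w\in Y$. Optimizing in $t$, we obtain

$$\|x_{k_\delta}^\delta-x^\dagger\|\le C\inf_{w\in Y}\Big(\|x_0-x^\dagger-T^*w\|+2\sqrt{\delta\|w\|}\Big).$$
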